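# Short Proofs of Two Theorems on Greedy-Type Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short self-contained proofs of two theorems of V. N. Temlyakov (2005). The first states that the Approximate Weak Chebyshev Greedy Algorithm converges in a real uniformly smooth Banach space, provided that the weakness sequence satisfies a divergence condition and the errors are small relative to it. We derive it from a single application of the smoothness inequality. The second provides constructive $m$-term approximation in the uniform norm, with error $Cm^{-1/2}(\ln(1+N/m))^{1/2}\|f\|_A$, of polynomials $f$ of order $N$ in a real uniformly bounded orthonormal system that has de la Vallée Poussin operators. We derive it from the convexity of $\cosh$, Bessel's inequality, and induction on $m$.

## 1. Introduction

The aim of this note is to simplify the proofs of the two theorems that are singled out in the Introduction of [12]. Section 2 treats the convergence theorem, in its general form [12, Theorem 2.2]. Section 3 treats the theorem on constructive approximation [12, Theorem 1.2]. The two sections are independent, and neither uses any result from the theory of greedy approximation. We do not discuss the rates of convergence, the relaxed algorithm, or the discrepancy estimates of [12]. As in that paper, all spaces are real.

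Let $X$ be a Banach space with modulus of smoothness
$$\rho(u):=\sup_{\|x\|=\|y\|=1}\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1 .$$
We assume that $X$ is uniformly smooth, that is, $\rho(u)/u\to0$ as $u\to0$. A *dictionary* is a subset $\mathcal D=-\mathcal D$ of the unit ball whose span is dense in $X$. The following algorithm depends on three sequences $\{t_m\}$, $\{\delta_m\}$, $\{\eta_m\}$ in $[0,1]$.

**Approximate Weak Chebyshev Greedy Algorithm (AWCGA).** Start from $f_0:=f$. Iteration $m\ge1$ has three steps.

1. Take a functional $F_{m-1}$ with $\|F_{m-1}\|\le1$ and $F_{m-1}(f_{m-1})\ge(1-\delta_{m-1})\|f_{m-1}\|$. Take $\varphi_m\in\mathcal D$ with $F_{m-1}(\varphi_m)\ge t_m\sup_{g\in\mathcal D}F_{m-1}(g)$.
2. Put $\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$ and $E_m:=\operatorname{dist}(f,\Phi_m)$. Take $G_m\in\Phi_m$ with $\|f-G_m\|\le(1+\eta_m)E_m$.
3. Put $f_m:=f-G_m$.

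For $0<\theta\le\frac12$ let $\xi_m=\xi_m(\theta)$ be the positive root of $\rho(u)=\theta t_mu$, with $\xi_m:=0$ if $t_m=0$. Since $\rho(u)\ge u-1$, this root exists and $\xi_m\le2$.

**Theorem 1.1.** *Let $X$ be uniformly smooth. Suppose that for every $\theta\in(0,\frac12]$*
$$\sum_{m=1}^\infty t_m\xi_m=\infty\qquad\text{and}\qquad\delta_m+\eta_m=o(t_m\xi_m).\tag{1.1}$$
*Then $\|f_m\|\to0$ for every dictionary, every $f\in X$, and every realization of the AWCGA. In particular, this holds if $t_m=t>0$ and $\delta_m,\eta_m\to0$.*

The proof in [12] develops the method of [11]. It consists of a lemma on the near orthogonality of $F_m$ and $G_m$, a lemma on the reduction of the error, and an estimate of an infinite product. A. V. Dereventsov [3], [4] weakened the hypotheses within the same scheme, and the unified theory of [5] is built on the same two properties. The inequality that we use is of a standard kind, the closest version being [4, Lemma 1]. Our observation is that it should be applied on $\Phi_{m+1}$, which contains both $G_m$ and $\varphi_{m+1}$. Then one well-chosen iteration gives a contradiction, and neither the error reduction lemma nor the product is needed.

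We turn to the second theorem. Let $\Phi=\{\varphi_j\}_{j\ge1}$ be a uniformly bounded orthonormal system on a space $(\Omega,\mu)$ of finite measure. Write
$$\Phi(N):=\operatorname{span}\{\varphi_1,\dots,\varphi_N\},\qquad\Big\|\sum c_j\varphi_j\Big\|_A:=\sum|c_j| .$$
An *$m$-term polynomial* is a linear combination of at most $m$ of the $\varphi_j$. We need the following property.

**(VP)** There are constants $K_1,K_2$ and, for each $N$, an operator
$$V_Nh=\sum_{j\le K_1N}\lambda_{N,j}\langle h,\varphi_j\rangle\varphi_j$$
with $\lambda_{N,j}=1$ for $j\le N$ and $\|V_N\|_{L_\infty\to L_\infty}\le K_2$.

In [12] the same bound is required in every $L_p$, $1\le p\le\infty$. See also Remark 3.2.

**Theorem 1.2.** *Let $\Phi$ be a uniformly bounded orthonormal system with the (VP) property. There is an explicit deterministic algorithm that, given $m\ge1$ and $f\in\Phi(N)$, returns an $m$-term polynomial $A(\Phi,N,m)(f)$ such that*
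$$\|f-A(\Phi,N,m)(f)\|_\infty\le Cm^{-1/2}(\ln(1+N/m))^{1/2}\|f\|_A,\tag{1.2}$$
*where $C$ depends only on $\Phi$. Moreover, $\|A(\Phi,N,m)(f)\|_A\le\frac43K_2\|f\|_A$.*

For the trigonometric system, R. A. DeVore and V. N. Temlyakov [6] obtained (1.2) nonconstructively from a theorem of Gluskin. E. S. Belinskii [1] proved related estimates by a probabilistic method. The constructive proof in [12] combines several tools:

- the rate of convergence of greedy algorithms in $L_p$, with its dependence on $p$;
- the Nikol'skii inequality, obtained for general systems by interpolation;
- a recursion of about $\ln\ln N$ levels, in which the order of the polynomials grows and an exponent of $N$ is gradually reduced;
- a final optimization in $p$.

A short argument, with control of the coefficients, is known when $\ln(1+N/m)$ is replaced by $\ln N$ [13, Theorem 2.4].

We retain from [12] the idea of truncating the residual and approximating its large part again. We truncate so that the large part has at most a quarter of the *original* $A$-norm. The problem then reproduces itself in the same finite-dimensional space, and induction on $m$ closes at once. The operator $V_N$ is applied only once, at the end, and none of the four tools above is needed.

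Contraction by truncation is an old device; see K. de Leeuw, Y. Katznelson and J.-P. Kahane [2], and Yu. Lyubarskii and R. Vershynin [9]. Our greedy step is the incremental algorithm of [7], [12], with the norm replaced by a hyperbolic cosine potential as in J. Spencer [10]. We estimate it by W. Hoeffding's convexity argument [8].

## 2. Convergence of the AWCGA

**Proof of Theorem 1.1.** The sequence $E_m$ is nonincreasing and $E_m\le\|f_m\|\le2E_m\le2\|f\|$. So it suffices to show that $\alpha:=\lim E_m$ is zero. Suppose that $\alpha>0$, and put
$$\Delta_m:=\delta_m+\eta_m+(E_m-E_{m+1})/\alpha .$$

Let $x:=f_m/\|f_m\|$, let $y\in\Phi_{m+1}$ be a unit vector, and let $u>0$. Then
$$\|x+uy\|\ge F_m(x+uy)\ge1-\delta_m+uF_m(y),$$
$$\|x-uy\|\ge\frac{E_{m+1}}{\|f_m\|}\ge1-\eta_m-\frac{E_m-E_{m+1}}{\alpha}.$$
Adding these and using the definition of $\rho$, we get
$$uF_m(y)\le\Delta_m+2\rho(u).\tag{2.1}$$

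Fix $\theta\in(0,\frac12]$. The differences $E_m-E_{m+1}$ have a finite sum, so (1.1) gives
$$\sum_{m=1}^M\Delta_m=o\Big(\sum_{m=1}^Mt_m\xi_m\Big),\qquad M\to\infty .$$
Since the last sum tends to infinity, there is an $m$ with $\Delta_m<\theta t_{m+1}\xi_{m+1}$. For this $m$ we have $t_{m+1}>0$ and $\delta_m\le2\theta$. Inequality (2.1) with $u=\xi_{m+1}$ yields
$$|F_m(y)|\le3\theta t_{m+1}\|y\|\qquad\text{for all }y\in\Phi_{m+1}.$$
We take $y=\varphi_{m+1}$ and use step 1 of the algorithm. Then we take $y=G_m$ and use $\|G_m\|\le3\|f\|$. This gives
$$\sup_{g\in\mathcal D}|F_m(g)|\le3\theta,\qquad|F_m(G_m)|\le9\theta\|f\| .$$

Choose, independently of $\theta$, a finite sum $h=\sum c_ig_i$ with $g_i\in\mathcal D$ and $\|f-h\|\le\alpha/2$. Then
$$(1-2\theta)\alpha\le F_m(f_m)=F_m(f-h)+F_m(h)-F_m(G_m)\le\frac\alpha2+3\theta\sum|c_i|+9\theta\|f\| .$$
This is false for small $\theta$. ∎

## 3. Constructive $m$-Term Approximation in the Uniform Norm

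After rescaling, we may assume that $\mu(\Omega)=1$ and $\|\varphi_j\|_\infty\le B$ for all $j$. Then $B\ge1$. Fix $n$ and let $P$ be the orthogonal projection onto $\Phi(n)$. For $1\le k\le n$ put
$$L_k:=\ln(64B^2n/k)>4,\qquad\omega_k:=B\,(L_k/k)^{1/2}.$$

**Greedy Algorithm with Truncation.** Let $f\in\Phi(n)$, $\|f\|_A\le1$, and $1\le k\le n$. Write $L:=L_k$, $\beta:=(2L/k)^{1/2}$, $c:=2B/(k\beta)$, and $s_0:=0$.

1. For $i=1,\dots,k$ let $\psi_i$ be the first element of the list $\pm\varphi_1,\dots,\pm\varphi_n$ that maximizes $\langle\sinh s_{i-1},\psi\rangle$, and put
$$s_i:=s_{i-1}+\beta\,\frac{f-\psi_i}{2B}.$$
2. Write $s_k=v+w$, where $v:=\max(-2L,\min(s_k,2L))$.
3. Put $g:=(\psi_1+\dots+\psi_k)/k$, $\;u:=cv$, and $r:=cPw$.

Clearly $g$ is a $k$-term polynomial with $\|g\|_A\le1$, and $r\in\Phi(n)$.

**Lemma 3.1.** *The output of this algorithm satisfies*
$$f=g+Pu+r,\qquad\|u\|_\infty\le3\omega_k,\qquad\|r\|_A\le\tfrac14 .$$

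**Proof.** We have $f-g=cs_k$, and applying $P$ gives the identity. Since $c=B(2/(Lk))^{1/2}$, we have $\|u\|_\infty\le2Lc=2\sqrt2\,\omega_k\le3\omega_k$. It remains to estimate $r$.

For real $s$ and $|y|\le1$, convexity gives
$$\cosh(s+\beta y)\le\tfrac{1+y}2\cosh(s+\beta)+\tfrac{1-y}2\cosh(s-\beta)=\cosh s\,\cosh\beta+y\sinh s\,\sinh\beta .$$
Substitute $s=s_{i-1}$ and $y=(f-\psi_i)/(2B)$, and integrate. The last term has a nonpositive integral, because $\|f\|_A\le1$ implies
$$\langle\sinh s_{i-1},f\rangle\le\max_{j\le n}|\langle\sinh s_{i-1},\varphi_j\rangle|=\langle\sinh s_{i-1},\psi_i\rangle .$$
Therefore
$$\int\cosh s_k\,d\mu\le(\cosh\beta)^k\le e^{k\beta^2/2}=e^{L}.$$

Wherever $w\ne0$ we have
$$w^2\le e^{|w|}=e^{|s_k|-2L}\le2e^{-2L}\cosh s_k .$$
Hence $\|w\|_2^2\le2e^{-L}=k/(32B^2n)$. By the Cauchy–Schwarz and Bessel inequalities,
$$\|r\|_A=c\sum_{j=1}^n|\langle w,\varphi_j\rangle|\le c\sqrt n\,\|w\|_2\le\frac1{4\sqrt L}\le\frac14 .\qquad∎$$

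Repeating the algorithm on the remainder $r$ removes it altogether. The resulting statement does not involve (VP).

**Theorem 3.1.** *Let $\varphi_1,\dots,\varphi_n$ be orthonormal on a probability space and bounded by $B$. For $f\in\Phi(n)$ and $1\le m\le n$ one can construct an $m$-term polynomial $G\in\Phi(n)$ and a bounded function $U$ such that*
$$f=G+PU,\qquad\|U\|_\infty\le12\,\omega_m\|f\|_A,\qquad\|G\|_A\le\tfrac43\|f\|_A .$$

**Proof.** We use induction on $m$. The case $f=0$ is trivial, so by homogeneity let $\|f\|_A=1$. For $m=1$ take $G:=0$ and $U:=f$, and note that $\|f\|_\infty\le B\le\omega_1$.

For $m\ge2$ let $k:=\lfloor m/2\rfloor$. Then $k\ge m/3$ and $L_k\le L_m+\ln3\le\frac43L_m$, so $\omega_k\le2\omega_m$. Lemma 3.1 gives $f=g+Pu+r$. The induction hypothesis, applied to $r$ with $k$ terms, gives $r=G'+PU'$. Put $G:=g+G'$ and $U:=u+U'$. Then $G$ has at most $2k\le m$ terms, and
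$$\|U\|_\infty\le3\omega_k+\tfrac14\cdot12\,\omega_k\le12\,\omega_m,\qquad\|G\|_A\le1+\tfrac14\cdot\tfrac43=\tfrac43 .\qquad∎$$

**Proof of Theorem 1.2.** If $m\ge N$, return $f$. Otherwise apply Theorem 3.1 with $n:=\lfloor K_1N\rfloor\ge N$ and return the $m$-term polynomial $V_NG$. Since $V_Nf=f$ and $V_NP=V_N$, we have $f-V_NG=V_NU$. Thus
$$\|f-V_NG\|_\infty\le12K_2B\,m^{-1/2}\big(\ln(64B^2K_1N/m)\big)^{1/2}\|f\|_A,$$
which implies (1.2) because $N/m>1$. The bound for the $A$-norm follows from $|\lambda_{N,j}|\le K_2$. ∎

The whole construction makes at most $\lfloor m/2\rfloor+\lfloor m/4\rfloor+\dots<m$ greedy choices and at most $\log_2m$ truncations. Each choice consists in finding the largest of $n$ Fourier coefficients of an explicit function. No best approximation or line search is required.

**Remark 3.1.** The proof uses only one operator $V_N$, so it also covers the trigonometric results [12, Theorems 4.1 and 4.2]. Let $\mathcal T(\mathbf N)$ be the space of real trigonometric polynomials of order $N_j$ in $x_j$, $j=1,\dots,d$, and let $\vartheta$ be its dimension. Apply Theorem 3.1 to the normalized trigonometric basis of $\mathcal T(2\mathbf N)$, for which $B\le2^{d/2}$ and $n\le2^d\vartheta$. Then apply the product of the classical de la Vallée Poussin operators, whose norm is at most $3^d$. For $f\in\mathcal T(\mathbf N)$ this gives the error bound $C(d)m^{-1/2}(\ln(1+\vartheta/m))^{1/2}\|f\|_A$.

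**Remark 3.2.** In [12] the operator $V_N$ is specified by its values on the $\varphi_j$. For a complete system this gives the formula in (VP). For an incomplete system, the argument of [12] tacitly uses that $V_N$ maps into $\Phi(\lfloor K_1N\rfloor)$. Some such condition is necessary, as the Rademacher system with conditional expectations in the role of $V_N$ shows.

Our proof also works if this range condition and the $L_p$ bounds of [12] are assumed in place of the formula. Replace $P$ by the projection $Q:=PV_n$ onto $\Phi(n)$, whose $L_2$-norm is at most $K_2$, and replace $64$ by $64K_2^2$. In the last step use $V_NQ=V_NV_n$, which has norm at most $K_2^2$ on $L_\infty$.
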